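# Censoring Can Remove the Cost of Deconvolution: Identification and Minimax Estimation of a Location-Scale Model With a Mismeasured Censored Outcome

Claude

*Autonomous unpublished manuscript*

This article studies the censored nonparametric location-scale model when independent noise of unknown distribution is added after censoring, so that censored observations cannot be recognized. The regressors are continuous, and either location and scale vary separately, or the scale is known to be constant and the disturbance is not locally exponential. Given finite fourth moments, the noise distribution is then identified without side information. If the location function meets the censoring point, four conditional moments identify it everywhere, including below that point. Under smoothness, tail, and nondegeneracy conditions, a location function that crosses the censoring point has pointwise minimax rate $n^{-p/(2p+d)}+n^{-s/(2s+3)}$. Here $d$ is the number of regressors, $p>d+2$ is the smoothness of location and scale, and $s\ge p-1$ is that of the disturbance distribution function. When $sd\ge 3p$ this is the rate for uncensored, error-free data. In contrast, if the location function stays away from the censoring point, or if there is no censoring, Gaussian noise rules out every polynomial rate.

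KEY WORDS: Censored regression; Deconvolution; Measurement error; Minimax rate.

## 1. INTRODUCTION

The censored nonparametric location-scale model is

$$y_i^*=\mu(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\qquad w_i=\max(y_i^*,0),\tag{1}$$

where $\mu$ and $\sigma$ are unknown, and $\epsilon_i$ has median 0 and is independent of the $d$-dimensional regressor $\mathbf x_i$. Chen, Dahl, and Khan (2005), hereafter CDK, showed that if $\mu(\mathbf x_i)\ge0$ with positive probability, then $\mu$ is identified even where it is negative. They estimated it at the optimal nonparametric rate by combining upper quantiles of $w_i$. One can therefore learn how constrained agents would behave without the constraint. Later work treated random censoring (Heuchenne and Van Keilegom 2010) and truncation (Chen 2010; Chen, Lu, Zhou, and Zhou 2018).

All of these results require the outcome to be recorded exactly. We suppose instead that the data consist of $\mathbf x_i$ and

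$$y_i=\max\big(\mu(\mathbf x_i)+\sigma(\mathbf x_i)\epsilon_i,\,0\big)+\nu_i,\tag{2}$$

where the noise $\nu_i$ has an unknown distribution. This describes a noisy reading of a quantity that is often zero. After a change of sign, it also describes a top-coded amount or a time-limited spell that is misreported or masked. There is no censoring indicator, repeated measurement, or validation sample.

Existing theory suggests that little can be learned from (2). Errors in the dependent variable make the usual censored regression estimators inconsistent (Stapleton and Young 1984; Hausman 2001), and the natural remedy is deconvolution. Even for Gaussian noise of known variance, however, deconvolution recovers distribution functions and quantiles only at logarithmic rates over finite-smoothness classes (Fan 1991; Hall and Lahiri 2008). The same is true of the mass of an atom, which here is the censoring probability (Gugushvili, van Es, and Spreij 2011).

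We show that in model (2) this barrier can disappear, and that censoring is what removes it. We first identify the noise distribution. This requires continuous regressors and either that $(\mu,\sigma)$ has a Jacobian of rank two somewhere, or that the model is homoscedastic with a disturbance that is not locally exponential. What can be learned about $\mu$ then depends on its position relative to the censoring point.

1. If $\mu/\sigma$ is negative and bounded away from 0, then $\mu$ is not identified, as in CDK.
2. If $\mu/\sigma$ is positive and bounded away from 0, then $\mu$ is identified, but with Gaussian noise no estimator attains a polynomial rate.
3. If $\mu$ changes sign, then under the regularity conditions of Section 3.2 the minimax rate at a point is

$$r_n=n^{-p/(2p+d)}+n^{-s/(2s+3)}.\tag{3}$$

In (3), $p>d+2$ is the smoothness of $\mu$ and $\sigma$, and $s\ge p-1$ is that of the distribution function of $\epsilon_i$. An explicit estimator attains this rate uniformly over all noise distributions obeying an exponential tail bound. It does so also at points where $\mu$ is negative. Knowing that the noise is standard normal does not improve the rate. If $sd\ge3p$, then (3) is the ordinary regression rate of Stone (1980).

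The reason is that noise blurs the outcome but not the regressor. Censoring cuts the distribution of $\epsilon_i$ sharply at $-\mu(\mathbf x)/\sigma(\mathbf x)$, and the cut moves with $\mathbf x$. The fine structure of that distribution is thus recorded in the way low-order moments change with $\mathbf x$, and these moments are easy to correct for noise. The median can be located in this way if the cut passes through it.

The closest precedent for our method is Lewbel and Linton (2002). They used the differential relations among moments of a censored variable, and they integrated one regression function against another. We borrow both devices, but their censored regression estimator needs the censoring indicator. Stapleton and Young (1984) used conditional means to accommodate errors in the uncensored observations of a parametric normal model.

Other work on mismeasured outcomes concerns different models. Hausman, Liu, Luo, and Palmer (2021) studied linear quantile regression, and Breunig and Martin (2020) studied nonclassical errors under monotonicity restrictions. Dattner, Reiß, and Trabs (2016) estimated quantiles with the help of a sample of errors, and Mynbaev, Martins-Filho, and Brown (2026) estimated distribution functions and their jumps under measurement error. We know of no earlier nonparametric result that gives a polynomial rate for $\mu$ in (2) with Gaussian noise, even when the noise distribution is known.

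Section 2 proves identification. Section 3 describes the estimator and states the upper and lower bounds. Section 4 works through an example, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. IDENTIFICATION OF THE LOCATION FUNCTION

Let $F$ be the distribution function of $\epsilon_i$, and write

$$z(\mathbf x)=-\frac{\mu(\mathbf x)}{\sigma(\mathbf x)},\qquad \pi(\mathbf x)=F(z(\mathbf x)),\qquad m_k(\mathbf x)=E[y_i^k\mid \mathbf x_i=\mathbf x],\qquad \gamma_k=E\nu_i^k .$$

Thus $\pi$ is the censoring probability. We make the following assumptions.

- **I1.** $\mathbf x_i$, $\epsilon_i$, and $\nu_i$ are mutually independent, and $\epsilon_i$ and $\nu_i$ have finite fourth moments.
- **I2.** $\epsilon_i$ has median 0 and a continuous density $f$ that is positive on $\mathbb R$.
- **I3.** $\mathbf x_i$ takes values in an open connected set $\mathcal X\subset\mathbb R^d$, on which it has a positive density. The functions $\mu$ and $\sigma>0$ are continuously differentiable.
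- **I4.** For some open ball $\mathcal U\subset\mathcal X$, one of the following holds.
  - (a) The Jacobian of $(\mu,\sigma)$ has rank 2 on $\mathcal U$.
  - (b) $\sigma$ is constant on $\mathcal X$, $\nabla\mu\neq0$ on $\mathcal U$, and the hazard $f/(1-F)$ is not constant on $z(\mathcal U)$.

A *structure* is a choice of $\mu$, $\sigma$, and the distributions in I1. Under I4(a), identification is among all structures satisfying I1–I3, so no exclusion restriction is imposed. Under I4(b), it is among those with constant scale.

The noise need not be centered, symmetric, or continuous, and its characteristic function may vanish on intervals. Because $\gamma_1$ is free, an unknown censoring point can be absorbed into $\nu_i$, with $\mu$ measured from that point.

**Theorem 1 (Identification).** Suppose that I1–I4 hold.

(i) The distribution of $\nu_i$ and the conditional distribution of $w_i$ given $\mathbf x_i$ are identified.

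(ii) The functions $m_1,\dots,m_4$ identify $\pi$, and $\sigma$ up to a constant factor. If $\mu$ vanishes at some point, they also identify $\mu$ on all of $\mathcal X$.

(iii) If $\mu(\mathbf x)\ge0$ for some $\mathbf x$, then $\mu$ is identified on all of $\mathcal X$.

The estimator in Section 3 follows Steps 2 and 3 of the proof.

*Proof. Step 1: Moment identities.* Put $G_0=1-F$ and $G_k(z)=E\max(\epsilon_i-z,0)^k$ for $1\le k\le4$. Then $G_k'=-kG_{k-1}$. The Cauchy–Schwarz inequality is strict under I2 and gives

$$G_2/G_1<G_3/G_2<G_4/G_3.\tag{4}$$

Let $M_k=\sigma^kG_k(z)$. Thus $M_0=1-\pi$, and $M_k$ is the $k$th conditional moment of $w_i$ for $k\ge1$. With $\alpha_j=\partial_j\log\sigma$ and $\beta_j=-\sigma\,\partial_jz$, we have for $1\le k\le 4$

$$\frac{\partial_jM_k}{k}=\alpha_jM_k+\beta_jM_{k-1},\qquad m_k=\gamma_k+\sum_{l=1}^k\binom kl\gamma_{k-l}M_l.\tag{5}$$

The $d\times2$ matrix with rows $(\alpha_j,\beta_j)$ has the same rank as the Jacobian of $(\mu,\sigma)$.

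*Step 2: Three moments of the noise.* Define the observable vectors and subspace

$$\mathbf m=(1,m_1,m_2,m_3)',\qquad \mathbf d_j=\partial_j\Big(m_1,\frac{m_2}2,\frac{m_3}3,\frac{m_4}4\Big)',\qquad V_{\mathbf x}=\operatorname{span}\{\mathbf m,\mathbf d_1,\dots,\mathbf d_d\}.$$

We claim that

$$\bigcap_{\mathbf x\in\mathcal U}V_{\mathbf x}=\operatorname{span}\{(1,\gamma_1,\gamma_2,\gamma_3)'\}.\tag{6}$$

Let $\mathbf B$ be the lower triangular matrix with entries $\binom kl\gamma_{k-l}$, $0\le l\le k\le3$. It is invertible and does not depend on $\mathbf x$. Put $\mathbf e=(1,0,0,0)'$, $\mathbf M=(M_0,\dots,M_3)'$, and $\mathbf M^+=(M_1,\dots,M_4)'$. By (5),

$$(1,\gamma_1,\gamma_2,\gamma_3)'=\mathbf B\mathbf e,\qquad \mathbf m=\mathbf B(\pi\mathbf e+\mathbf M),\qquad \mathbf d_j=\mathbf B(\alpha_j\mathbf M^++\beta_j\mathbf M).\tag{7}$$

Because $\pi>0$, for $\mathbf x\in\mathcal U$ the space $\mathbf B^{-1}V_{\mathbf x}$ is spanned by $\mathbf e,\mathbf M,\mathbf M^+$ in case (a), and by $\mathbf e,\mathbf M$ in case (b). By (4), its dimension is 3 or 2, respectively. It remains to show that a vector $(\psi_0,\dots,\psi_3)'$ lying in all of these spaces has $\psi_1=\psi_2=\psi_3=0$.

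In case (a), $(\psi_k\sigma^{-k})_{k=1}^3$ lies in the plane spanned by $(G_1,G_2,G_3)$ and $(G_2,G_3,G_4)$, evaluated at $z$. Hence

$$(G_2G_4-G_3^2)\frac{\psi_1}{\sigma}+(G_2G_3-G_1G_4)\frac{\psi_2}{\sigma^2}+(G_1G_3-G_2^2)\frac{\psi_3}{\sigma^3}=0.$$

The image of $\mathcal U$ under $(z,\sigma)$ is open, so we may fix $z$ and let $\sigma$ range over an interval. The three factors in parentheses are nonzero by (4). Thus $\psi_1=\psi_2=\psi_3=0$.

In case (b), a nonzero $(\psi_1,\psi_2,\psi_3)$ would make $G_1/G_2$ constant on the open interval $z(\mathcal U)$. Since $G_2'=-2G_1$, both $G_2$ and $1-F=G_2''/2$ would be exponential there. This contradicts I4(b), and (6) is proved.

Now take a competing structure with the same $m_1,\dots,m_4$. The dimension of $V_{\mathbf x}$ forces its Jacobian on $\mathcal U$ to have rank 2 in case (a), and its location gradient to be nonzero in case (b). By (7), its vector of noise moments lies in the left side of (6). So $\gamma_1,\gamma_2,\gamma_3$ are identified. By (5), so are $M_1,M_2,M_3$ on $\mathcal X$.

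*Step 3: From moments to the median.* The ratios

$$u=M_3/M_2^{3/2},\qquad a=M_1/M_2^{1/2}\tag{8}$$

depend on $\mathbf x$ only through $z$. So do $\mu/M_2^{1/2}=-zG_2^{-1/2}$ and $\sigma/M_2^{1/2}=G_2^{-1/2}$. Differentiation and (4) give

$$\frac{du}{dz}=3G_2^{-1/2}(ua-1)>0,\qquad \frac{da}{dz}=G_2^{-1/2}(a^2-1+F).\tag{9}$$

We may therefore write

$$a=A(u),\qquad \pi=\Pi(u),\qquad \mu=M_2^{1/2}\Psi(u),\qquad \sigma=M_2^{1/2}\Sigma(u),\tag{10}$$

where $\Pi$ is strictly increasing. The derivatives of $\Psi$ and $\Sigma$ with respect to $z$ are $G_2^{-1/2}(a\Psi-1)$ and $G_2^{-1/2}a\Sigma$. With $D(u)=3(uA(u)-1)>0$, it follows that

$$\Pi=1-A^2+DA',\qquad D\Psi'=A\Psi-1,\qquad D\Sigma'=A\Sigma.\tag{11}$$

The identified points $(u(\mathbf x),a(\mathbf x))$ trace the graph of $A$ over $u(\mathcal X)$, which is a nondegenerate interval by I3 and I4. On this interval (11) determines $\Pi$, and $\Sigma$ up to a factor. If $\mu$ has a zero, the interval contains the unique $u_*$ with $\Pi(u_*)=1/2$, and $\Psi(u_*)=0$. This initial condition determines $\Psi$, which proves (ii).

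*Step 4: The distributions.* By (4), the first identity in (5), taken at $k=2,3$, determines every $(\alpha_j,\beta_j)$. At any $\mathbf x\in\mathcal U$ we can thus find a direction $\boldsymbol\xi$ with $\sum\xi_j\alpha_j=0$ and $\sum\xi_j\beta_j=1$. Equivalently, $\partial_{\boldsymbol\xi}\sigma=0$ and $\partial_{\boldsymbol\xi}\mu=1$.

Let $\phi_{\mathbf x}$ and $\chi_{\mathbf x}=\phi_{\mathbf x}\phi_\nu$ be the conditional characteristic functions of $w_i$ and $y_i$. Dominated convergence gives $\partial_{\boldsymbol\xi}\phi_{\mathbf x}(t)=\mathrm it(\phi_{\mathbf x}(t)-\pi(\mathbf x))$. Therefore

$$\pi(\mathbf x)\phi_\nu(t)=\chi_{\mathbf x}(t)-\frac{\partial_{\boldsymbol\xi}\chi_{\mathbf x}(t)}{\mathrm it},\qquad t\ne0.\tag{12}$$

This identifies $\phi_\nu$, and hence every $\phi_{\mathbf x}$ near $t=0$. Since $w_i\ge0$, the difference of two candidates for $\phi_{\mathbf x}$ is analytic in the upper half-plane and continuous up to the real line. It vanishes on a real interval, so it is zero by the reflection principle. This proves (i).

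For (iii), either $\mu$ has a zero and (ii) applies, or $\mu$ is positive throughout the connected set $\mathcal X$. In the latter case it is the conditional median of $w_i$. ∎

*Remark 1.* If $z_0=\inf z>0$, then $\mu$ is not identified, for the same reason as in the model of CDK. Changing $F$ below $z_0$ leaves the data unaffected and can move the median to any $\theta<z_0$. The location function then becomes $\mu+\theta\sigma$.

*Remark 2.* The hazard condition in I4(b) cannot be dropped. Let $\sigma=1$, $|\mu|<1/2$, and $1-F(t)=e^{-t}/2$ for $t\ge-1/2$. For $\lambda\in(\sup\pi,1)$, the conditional Laplace transform of $w_i$ factors as

$$\frac{1+\pi t}{1+t}=\frac{1+\pi t}{1+\lambda t}\cdot\frac{1+\lambda t}{1+t}.$$

The first factor comes from (1) with the same $F$, scale $\lambda$, and location $\lambda\log(2-2\pi/\lambda)$. The second is the transform of a mixture of a point mass and an exponential distribution. It does not depend on $\mathbf x$, so it can be absorbed into the noise.

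*Remark 3.* If the noise is known to be symmetric about 0, part (i) holds without I3 and I4, provided that $\phi_\nu\ne0$ on a dense set and $P(\mu(\mathbf x_i)<0)>0$. Where $\pi>1/2$, a geometric series shows that $1/\phi_{\mathbf x}$ is the transform of a finite signed measure on $[0,\infty)$. The same is then true of $\tilde\phi_{\mathbf x}/\phi_{\mathbf x}$ for any competitor $\tilde\phi_{\mathbf x}$. This ratio is real, so the measure is symmetric and must be the unit mass at 0. This is the minimum-phase argument of signal processing; see Delaigle and Hall (2016) for the use of phase in deconvolution. It does not supply a rate.

## 3. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 3.1 Estimation Procedure

Take $\mathcal X=(0,1)^d$. Fix an infinitely differentiable trimming function $\tau\ge0$ with compact support $\mathcal X_\tau\subset\mathcal X$. Fix also a closed cube $\mathcal X_0\subset\{\tau>0\}$ whose interior contains the point of interest $\mathbf x_0$.

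Let $K\ge0$ be an infinitely differentiable kernel supported on $[-1,1]$, with $K(0)>0$. Regressions on $\mathbf x$ use local polynomials of degree $\lceil p\rceil-1$ and the product kernel formed from $K$. The three bandwidths are

$$h=n^{-1/(2p)},\qquad b=n^{-1/(2s+3)},\qquad g=n^{-1/(2p+d)}.\tag{13}$$

Any estimate that is not well defined is set to 0.

*Stage 1. Least Squares Estimation of the Noise Moments.* Let $r=2$ in case I4(a) and $r=1$ in case I4(b). For $\mathbf v\in\mathbb R^3$, collect the maximal minors of all the $4\times(r+2)$ matrices

$$\big[(1,\mathbf v')',\ \mathbf m,\ \mathbf d_{j_1},\dots,\mathbf d_{j_r}\big],\qquad j_1<\dots<j_r.$$

They form a vector $\mathbf C\mathbf v-\mathbf c$. The entries of $\mathbf C$ and $\mathbf c$ are known polynomials in $\mathbf J=(m_k,\nabla m_k)_{k\le4}$. By (7), this vector vanishes for every $\mathbf x$ when $\mathbf v=\boldsymbol\gamma=(\gamma_1,\gamma_2,\gamma_3)'$.

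Obtain $\hat m_k$ by regressing $y_i^k$ on $\mathbf x_i$ with bandwidth $h$. Substitute $\hat m_k$ and its gradient into $\mathbf C$ and $\mathbf c$, and set

$$\hat{\boldsymbol\gamma}=\Big(\int\tau\,\hat{\mathbf C}'\hat{\mathbf C}\,d\mathbf x\Big)^{-1}\int\tau\,\hat{\mathbf C}'\hat{\mathbf c}\,d\mathbf x.\tag{14}$$

*Stage 2. Estimation of the Moment Curve.* Compute $\hat M_k$, $\hat u$, and $\hat a$ from $\hat m_k$ and $\hat{\boldsymbol\gamma}$, using the second identity in (5) and then (8). For each $t$, let $\hat P_t$ be the polynomial of degree at most $\lceil s\rceil$ that minimizes

$$\int\tau\,K\Big(\frac{\hat u-t}{b}\Big)\big(\hat a-P(\hat u)\big)^2\,d\mathbf x.\tag{15}$$

Following (11), put

$$\hat A(t)=\hat P_t(t),\qquad \hat D(t)=3(t\hat A(t)-1),\qquad \hat\Pi(t)=1-\hat A(t)^2+\hat D(t)\hat P_t'(t).$$

Let $\hat u_*$ minimize $|\hat\Pi(t)-1/2|$ over the integer multiples of $b^s$ in $\hat u(\mathcal X_0)$. Let $\hat\Psi$ solve the linear equation $\hat D\hat\Psi'=\hat A\hat\Psi-1$ with $\hat\Psi(\hat u_*)=0$.

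*Stage 3. Estimation at the Point of Interest.* Recompute the regressions with bandwidth $g$. Keeping $\hat{\boldsymbol\gamma}$, this gives $\tilde m_k$, $\tilde M_k$, and $\tilde u$. The estimator of the location function is

$$\hat\mu(\mathbf x_0)=\tilde M_2(\mathbf x_0)^{1/2}\,\hat\Psi\big(\tilde u(\mathbf x_0)\big).\tag{16}$$

The estimator $\hat\pi(\mathbf x_0)$ is $\hat\Pi$ evaluated at the multiple of $r_n$ nearest to $\tilde u(\mathbf x_0)$. For a reference point $\bar{\mathbf x}\in\mathcal X_0$, the relative scale $\rho=\sigma(\mathbf x_0)/\sigma(\bar{\mathbf x})$ is estimated by

$$\hat\rho=\Big(\frac{\tilde M_2(\mathbf x_0)}{\tilde M_2(\bar{\mathbf x})}\Big)^{1/2}\exp\int_{\tilde u(\bar{\mathbf x})}^{\tilde u(\mathbf x_0)}\frac{\hat A(t)}{\hat D(t)}\,dt.$$

### 3.2 Asymptotic Properties

We write $C^p$ for the usual Hölder class, in which the derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$. Fix a constant $L\ge2$.

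*Assumption A1 (Sampling and tails).* The observations are iid and I1–I3 hold. The regressor density lies between $1/L$ and $L$. Both $Ee^{|\epsilon_i|/L}$ and $Ee^{|\nu_i|/L}$ are at most $L$.

*Assumption A2 (Smoothness).* We have $p>d+2$ and $s\ge p-1$. The $C^p$ norms of $\mu$ and $\sigma$, and the $C^s$ norm of $F$, are at most $L$. Also $\sigma\ge1/L$, and $f(t)\ge1/L$ for $|t|\le1+\sup|z|$.

*Assumption A3 (Crossing).* We have $\min_{\mathcal X_0}\mu\le-1/L$ and $\max_{\mathcal X_0}\mu\ge1/L$. Within distance $1/L$ of $z(\mathcal X_0)$, the image of the measure $\tau\,d\mathbf x$ under $z$ has a density between $1/L$ and $L$.

*Assumption A4 (Noise moments).* One specified case among the following holds, where $\boldsymbol\Gamma=\int\tau\,\mathbf C'\mathbf C\,d\mathbf x$.

- (a) $d\ge2$, $r=2$, and the smallest eigenvalue of $\boldsymbol\Gamma$ is at least $1/L$.
- (b) $\sigma$ is constant, $r=1$, and the smallest eigenvalue of $\boldsymbol\Gamma$ is at least $1/L$.
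- (c) $\boldsymbol\gamma$ is known and is used in place of (14).

Let $\mathcal P$ be the class of structures satisfying A1–A4.

*Remark 4.* Cases (a) and (b) are quantitative versions of I4. Suppose that I4 holds with $\mathcal U\subset\{\tau>0\}$ and that $\boldsymbol\Gamma\mathbf v=0$. Then $(1,(\boldsymbol\gamma+\mathbf v)')'$ lies in $V_{\mathbf x}$ for every $\mathbf x\in\mathcal U$, so $\mathbf v=0$ by (6). Hence $\boldsymbol\Gamma$ is positive definite. The density condition in A3 holds for some $L$ whenever $\nabla z\ne0$ on $\mathcal X_\tau$.

**Theorem 2 (Rate of convergence).** Under A1–A4, uniformly over $\mathcal P$,

$$\hat\mu(\mathbf x_0)-\mu(\mathbf x_0)=O_p(r_n),\qquad \hat\pi(\mathbf x_0)-\pi(\mathbf x_0)=O_p(r_n),$$

$$\hat\rho-\rho=O_p\big(n^{-p/(2p+d)}\big),\qquad \hat{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2}).$$

Undersmoothing in the last stage gives confidence intervals. Let $W_i$ be the local polynomial weights of that stage at $\mathbf x_0$. Let $(\hat\lambda_1,\hat\lambda_2,\hat\lambda_3)$ be the gradient of (16) with respect to $(\tilde m_1,\tilde m_2,\tilde m_3)$, and set

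$$\hat V=\sum_iW_i^2\Big(\sum_{k=1}^3\hat\lambda_k\big(y_i^k-\tilde m_k(\mathbf x_0)\big)\Big)^2.$$

**Theorem 3 (Limiting distribution).** Fix a structure in $\mathcal P$, and replace $g$ by $n^{-\kappa}$, where

$$\max\Big\{\frac1{2p+d},\ \frac3{d(2s+3)}\Big\}<\kappa<\frac1d.$$

Then $\hat V^{-1/2}\big(\hat\mu(\mathbf x_0)-\mu(\mathbf x_0)\big)\Rightarrow\mathrm N(0,1)$.

The next theorem shows that neither term in $r_n$ can be removed. Infima are over all estimators.

**Theorem 4 (Minimax lower bound).** Let $L$ be sufficiently large, and let $\mathcal P_{\mathrm N}$ consist of the structures in $\mathcal P$ with $\nu_i\sim\mathrm N(0,1)$. In each case of A4 there is $c>0$ such that, for all large $n$,

$$\inf_{\check\mu}\sup_{P\in\mathcal P_{\mathrm N}}P\big(|\check\mu-\mu(\mathbf x_0)|\ge c\,r_n\big)\ge1/4.$$

The last theorem shows that the polynomial rate is due to the crossing. *Perturbing a structure by $H$* means replacing $F$ with a distribution function $F+H$ and recentering at its median $\theta$. The location function then becomes $\mu+\theta\sigma$.

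**Theorem 5 (No polynomial rate without crossing).** Fix $s>1$ and $\delta>0$. Fix a structure satisfying I1 and I2, with $\nu_i\sim\mathrm N(0,1)$, bounded $\sigma>0$, and any regressor distribution. Suppose that $|z(\mathbf x)|\ge c_0>0$ for all $\mathbf x$. Let $\mathcal P_\delta$ consist of its perturbations that satisfy I1 and I2 and have $\|H\|_{C^s}\le\delta$. For each $\mathbf x_0$ there is $c>0$ such that, for all large $n$,

$$\inf_{\check\mu}\sup_{P\in\mathcal P_\delta}P\big(|\check\mu-\mu(\mathbf x_0)|\ge c(\log n)^{-s}\big)\ge1/4.$$

The same bound holds, with no condition on $z$, in the uncensored model $y_i=y_i^*+\nu_i$.

*Remark 5.* Censoring can help because it takes place before the noise is added. The censored data are not a function of the noisy uncensored data. Theorem 5 also covers regressors with finitely many values, at none of which $\mu$ vanishes. A change of sign is therefore not enough without continuous variation.

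*Remark 6.* The value $1/2$ plays no special role in the proof of Theorem 2. Replacing it by another level in Stage 2 gives the corresponding conditional quantile of $y_i^*$ at rate $r_n$, provided that A3 holds with that quantile function in place of $\mu$.

## 4. ILLUSTRATION

One family of designs displays all three regimes. Let $\mathbf x_i=(x_i^{(1)},x_i^{(2)})$ be uniform on $(0,1)^2$, and let $\epsilon_i$ and $\nu_i$ be standard normal. The analyst knows neither distribution. Set

$$\sigma(\mathbf x)=1+x^{(2)},\qquad \mu(\mathbf x)=(1+x^{(2)})(x^{(1)}-\vartheta).$$

Here $z=\vartheta-x^{(1)}$ and I4(a) holds, so the noise distribution is identified for every $\vartheta$.

If $\vartheta>1$, more than half of the observations are censored at every $\mathbf x$, and $\mu$ is not identified (Remark 1).

If $\vartheta<0$, fewer than half are censored at every $\mathbf x$. Without noise this would be the easiest case, because local medians would estimate $\mu$. With noise, $\mu$ is identified but the logarithmic bound of Theorem 5 applies.

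If $0<\vartheta<1$, choose $\mathcal X_0$ to straddle the line $x^{(1)}=\vartheta$. For any $p>4$ and $s=3p/2$, Assumptions A1–A4 hold with a large $L$. The estimator then converges at the ordinary rate $n^{-p/(2p+2)}$ on both sides of the censoring point.

## 5. CONCLUSIONS

Under I1–I4, noise of unknown distribution does not destroy identification in the censored location-scale model. When the location function crosses the censoring point and A1–A4 hold, the minimax rate is polynomial. It equals the error-free rate if the disturbance distribution is smooth enough.

Several questions remain open. With one regressor and a nonconstant scale, Theorem 2 applies only when three moments of the noise are known, although Remark 3 gives identification for symmetric noise. We have not determined the rate when $p\le d+2$, when $s<p-1$, or when $\mu$ touches 0 without crossing it. The bandwidths use $p$ and $s$, so adaptation is also open. Finally, the results are asymptotic. Because Stage 1 uses derivatives of fourth moments, its finite-sample behavior needs separate study.

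## APPENDIX: PROOFS

Throughout, $c$ and $C$ are positive constants that may change from line to line. In Section A.1, all constants and stochastic orders are uniform over $\mathcal P$.

### A.1 Proof of Theorem 2

We begin with deterministic bounds. For $z$ within $1/2$ of $z(\mathcal X)$, A1 and A2 bound each $G_k$ above and away from 0. The same holds for

$$G_1G_3-G_2^2=\tfrac12E\big[\max(\epsilon_1-z,0)\max(\epsilon_2-z,0)(\epsilon_1-\epsilon_2)^2\big].$$

On this range $G_k$ has bounded $C^{s+k}$ norm. Since $s+1\ge p$, each $m_k$ with $k\le4$ has bounded $C^p$ norm.

Let $I=u(\mathcal X_0)$. By (9) and A3, there is $c_1>0$ such that the following hold within distance $2c_1$ of $I$.

- $A$ has bounded $C^{s+1}$ norm.
- $D$ and $\Pi'$ are bounded above and away from 0.
- The image of $\tau\,d\mathbf x$ under $u$ has a density bounded above and away from 0.

Let $I^+$ be the closed $c_1$-neighborhood of $I$. By A3, $u_*$ lies in $I$ at a distance at least $c$ from its endpoints.

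The first lemma collects standard properties of local polynomials.

**Lemma A.1.** Consider any bandwidth $\hbar=n^{-\kappa}$ with $0<\kappa<1/d$. Write the estimator of $m_k$ as $\sum_iW_i(\mathbf x)y_i^k=m_k+R_k+Z_k$, where $Z_k=\sum_iW_i\,(y_i^k-m_k(\mathbf x_i))$. On an event determined by the regressors, whose probability tends to 1, the following hold on $\mathcal X_\tau$ for $k\le4$.

(a) $|R_k|+\hbar|\nabla R_k|\le C\hbar^p$.

(b) At each point, $Z_k=O_p((n\hbar^d)^{-1/2})$. For every $\eta>0$,

$$\sup(|Z_k|+\hbar|\nabla Z_k|)=o_p\big(n^\eta(n\hbar^d)^{-1/2}\big).$$

(c) For nonrandom $\omega$ supported in $\mathcal X_\tau$, the conditional second moment of $\int\omega Z_k$ given the regressors is at most $Cn^{-1}\int\omega^2$.

*Proof.* Apply Bernstein's inequality on a grid of polynomial size. With probability tending to 1, every window contains at most $Cn\hbar^d$ regressors, and every normalized local Gram matrix has eigenvalues bounded below. On this event the weights reproduce polynomials of the fitted degree. They vanish outside the window, and their derivatives of order $j\le2$ are at most $C\hbar^{-j}/(n\hbar^d)$.

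Subtracting the Taylor polynomial of $m_k$, and using the reproducing identity and its derivative, gives (a).

All conditional moments of $y_i$ are bounded. By Rosenthal's inequality, every conditional moment of $(n\hbar^d)^{1/2}(|Z_k|+\hbar|\nabla Z_k|)$ is bounded at each point. Markov's inequality with a high enough moment and a union bound give (b) on any grid of polynomial size. The derivative bounds extend it between the points of a fine enough grid, because $\max_i|y_i^k-m_k(\mathbf x_i)|\le n$ with probability tending to 1.

Finally, the Cauchy–Schwarz inequality gives

$$\sum_i\Big(\int\omega W_i\Big)^2\le\frac{C\hbar^d}{(n\hbar^d)^2}\int\omega(\mathbf x)^2\,\#\{i:\|\mathbf x_i-\mathbf x\|_\infty\le\hbar\}\,d\mathbf x\le\frac Cn\int\omega^2,$$

which proves (c). ∎

We work on this event from now on. Put $\Delta=hn^{-1/4}$. Since $p>d+2$, parts (a) and (b) give

$$\sup|\hat m_k-m_k|=o_p(\Delta),\qquad \sup|\hat{\mathbf J}-\mathbf J|=o_p(n^{-1/4}).\tag{A.1}$$

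Since $s\ge p-1$, we have $h^2\le b^{1/2}$. Consequently

$$\Delta^2\le b^{s+2},\qquad \Delta=o(b),\qquad h^p=n^{-1/2}\le\min(\Delta,b^{s+1}).\tag{A.2}$$

**Lemma A.2.** $\hat{\boldsymbol\gamma}-\boldsymbol\gamma=O_p(n^{-1/2})$.

*Proof.* There is nothing to prove in case A4(c). Otherwise, define the polynomial map $\Phi(\mathbf J)=\mathbf C'(\mathbf c-\mathbf C\boldsymbol\gamma)$, which vanishes at every true value $\mathbf J(\mathbf x)$. By (A.1),

$$\hat{\boldsymbol\gamma}-\boldsymbol\gamma=(\boldsymbol\Gamma+o_p(1))^{-1}\int\tau\,\Phi(\hat{\mathbf J}).$$

Expand $\Phi$ around $\mathbf J$. The quadratic remainder is $o_p(n^{-1/2})$. Integration by parts turns the linear term into $\sum_k\int\omega_k(\hat m_k-m_k)$. The $\omega_k$ are nonrandom and bounded, because $\tau$ is smooth with compact support and the $m_k$ have bounded second derivatives. By Lemma A.1(a) and (c), this term is $O_p(h^p+n^{-1/2})$. ∎

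The next lemma shows that using the estimated regressor $\hat u$ does not slow the fit (15).

**Lemma A.3.** Let $E_t=|\hat A(t)-A(t)|+b\,|\hat P_t'(t)-A'(t)|$. Then $\sup_{I^+}E_t=o_p(b)$. Moreover, with probability tending to 1,

$$E_t\le b^{s+1}(\zeta_t+Q_n)\quad\text{for all }t\in I^+.\tag{A.3}$$

Here $Q_n=O_p(1)$ does not depend on $t$, and each $\zeta_t\ge0$ has conditional second moment at most $C$.

*Proof.* Let $P_t$ be the Taylor polynomial of $A$ at $t$ of degree $\lceil s\rceil$. Put $\mathbf p(v)=(1,v,\dots,v^{\lceil s\rceil})'$ and

$$\hat{\mathbf S}_t=\frac1b\int\tau\,(K\mathbf p\mathbf p')\Big(\frac{\hat u-t}b\Big),\qquad \hat{\mathbf T}_t=\frac1b\int\tau\,(K\mathbf p)\Big(\frac{\hat u-t}b\Big)\big(\hat a-P_t(\hat u)\big).$$

The two terms of $E_t$ are the absolute values of the first two coordinates of $\hat{\mathbf S}_t^{-1}\hat{\mathbf T}_t$. All bounds below are uniform in $t\in I^+$.

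By (A.1) and Lemma A.2, $\hat u-u$ and $\hat a-a$ are uniformly $O_p(\Delta)$. With probability tending to 1, the integrands therefore vanish outside $\{|u-t|\le2b\}$, a set of $\tau\,d\mathbf x$-measure $O(b)$.

Let $\mathbf S_t$ be defined like $\hat{\mathbf S}_t$ with $u$ in place of $\hat u$. Its eigenvalues are bounded below, and $\hat{\mathbf S}_t=\mathbf S_t+O_p(\Delta/b)$. On $\{|u-t|\le2b\}$, the identity $a=A(u)$ gives

$$\hat a-P_t(\hat u)=(\hat a-a)-P_t'(u)(\hat u-u)+O_p(b^{s+1}+\Delta^2).\tag{A.4}$$

Thus $\hat{\mathbf T}_t=O_p(\Delta+b^{s+1})=o_p(b)$, which proves the first claim.

Now replace $\hat{\mathbf S}_t$ by $\mathbf S_t$, and replace $\hat u$ by $u$ in the argument of $K\mathbf p$. Each replacement changes $\hat{\mathbf S}_t^{-1}\hat{\mathbf T}_t$ by $O_p((\Delta/b)(\Delta+b^{s+1}))$.

In (A.4), $\hat a-a$ and $\hat u-u$ are linear combinations of the $\hat m_k-m_k$ with bounded nonrandom coefficients, up to an error $O_p(\Delta^2+n^{-1/2})$. Using (A.2) and Lemma A.1(a), we obtain

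$$\hat{\mathbf S}_t^{-1}\hat{\mathbf T}_t=\sum_{k=1}^3\int\boldsymbol\omega_{k,t}Z_k+O_p(b^{s+1}).$$

The functions $\boldsymbol\omega_{k,t}$ are nonrandom, bounded by $C\tau/b$, and zero outside $\{|u-t|\le b\}$. Hence $\int|\boldsymbol\omega_{k,t}|^2\le C/b$. By Lemma A.1(c), the sum has conditional second moment at most $C/(nb)=Cb^{2s+2}$. ∎

We now prove the theorem. Lemma A.3 shows that, with probability tending to 1, $\hat D\ge c$ on $I^+$ and

$$|\hat\Pi(t)-\Pi(t)|\le Cb^s(\zeta_t+Q_n),\qquad t\in I^+.\tag{A.5}$$

Let $t_0$ be the multiple of $b^s$ nearest to $u_*$, and put $t_j=t_0+jb^s$. With probability tending to 1, $t_0\in\hat u(\mathcal X_0)\subset I^+$. The variable

$$\max_{j:\,t_j\in I^+}\frac{\zeta_{t_j}}{(1+|j|)^{3/4}}$$

has conditional second moment at most $C\sum_j(1+|j|)^{-3/2}<\infty$, so it is $O_p(1)$.

Write $\hat u_*=t_{\hat\jmath}$. Its minimizing property and (A.5) give

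$$\begin{aligned}c(|\hat\jmath|-1)b^s&\le|\Pi(\hat u_*)-\tfrac12|\\&\le|\Pi(t_0)-\tfrac12|+|\hat\Pi-\Pi|(t_0)+|\hat\Pi-\Pi|(\hat u_*)\\&\le O_p(1)\,b^s(1+|\hat\jmath|)^{3/4}.\end{aligned}$$

Hence $\hat\jmath=O_p(1)$ and $\hat u_*-u_*=O_p(b^s)$.

Integrating (A.3) gives $\int_{I^+}|\hat A-A|=O_p(b^{s+1})$. Gronwall's inequality, applied to the linear equations for $\hat\Psi$ and $\Psi$, yields

$$\sup_{I^+}|\hat\Psi-\Psi|\le C\Big(|\hat u_*-u_*|+\int_{I^+}|\hat A-A|\Big)=O_p(b^s).\tag{A.6}$$

By Lemmas A.1 and A.2, the errors of $\tilde M_k$ and $\tilde u$ at $\mathbf x_0$ and $\bar{\mathbf x}$ are $O_p(n^{-p/(2p+d)})$. Together with (10) and (A.6), this proves the rate for $\hat\mu$.

By (11), the error of $\hat\rho$ is $O_p(n^{-p/(2p+d)}+b^{s+1})$. The first term dominates because $s+1\ge p$ and $d\ge1$.

Finally, the rounded value of $\tilde u(\mathbf x_0)$ is within $O_p(r_n)$ of $u(\mathbf x_0)$. With probability arbitrarily close to 1, it is therefore one of a bounded number of nonrandom points. Applying (A.5) at these points proves the rate for $\hat\pi$. ∎

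### A.2 Proof of Theorem 3

Regard $M_2^{1/2}\Psi(M_3/M_2^{3/2})$ as a function of $(m_1,m_2,m_3)$, with $\boldsymbol\gamma$ at its true value. Let $\boldsymbol\lambda$ be its gradient at the true moments at $\mathbf x_0$. By (11), $\Psi$ and $\Psi'$ cannot vanish together, so $\boldsymbol\lambda\ne0$.

The conditions on $\kappa$ make $g^p$, $b^s$, and $n^{-1/2}$ all $o((ng^d)^{-1/2})$. By (A.6) and Lemmas A.1 and A.2,

$$\hat\mu(\mathbf x_0)-\mu(\mathbf x_0)=\sum_iW_i\sum_{k=1}^3\lambda_k\big(y_i^k-m_k(\mathbf x_i)\big)+o_p\big((ng^d)^{-1/2}\big).$$

The conditional variance $v(\mathbf x)$ of $\sum_k\lambda_ky_i^k$ is continuous. It is positive because the conditional support of $y_i$ is infinite.

The weights sum to 1, at most $Cng^d$ of them are nonzero, and each is at most $C/(ng^d)$ in absolute value. Hence $\sum W_i^2$ is of exact order $(ng^d)^{-1}$. Lyapunov's theorem applies conditionally on the regressors, with variance $v(\mathbf x_0)\sum W_i^2\,(1+o(1))$.

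Both $\hat A$ and $\hat\Psi$ are uniformly consistent, and so is $\hat\Psi'$ by its differential equation. Thus $\hat{\boldsymbol\lambda}\to_p\boldsymbol\lambda$. Chebyshev's inequality for averages with weights $W_i^2/\sum_j W_j^2$ then gives $\hat V/\sum W_i^2\to_pv(\mathbf x_0)$. ∎

### A.3 Proof of Theorem 4

We use Le Cam's two-point bound (Tsybakov 2009, chap. 2). If two distributions of the sample are within total variation distance $1/2$, then under one of them any estimator misses by at least half the parameter difference with probability at least $1/4$. By Pinsker's inequality, it suffices that the Kullback–Leibler divergence per observation be at most $1/(2n)$.

For the baseline, take $\mathbf x_i$ uniform, $\epsilon_i$ and $\nu_i$ standard normal, and $z(\mathbf x)=x^{(1)}-x_0^{(1)}$. Take $\sigma=1+x^{(2)}$ in case (a) and $\sigma=1$ otherwise. By Remark 4, this structure satisfies A1–A4 with some constant $L_0$.

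The two alternatives below have bounded Hölder norms and exponential moments. Their functions $z$ and $m_k$ converge to those of the baseline in $C^1$, and their disturbance densities converge uniformly. Hence $\boldsymbol\Gamma$ converges. The density in A3 converges uniformly as well, since $z$ remains monotone in $x^{(1)}$. Both alternatives therefore belong to $\mathcal P_{\mathrm N}$ for large $L$ and $n$.

*The first term.* Add $\varepsilon g^p\psi((\mathbf x-\mathbf x_0)/g)$ to $\mu$, where $\psi$ is smooth and compactly supported with $\psi(\mathbf 0)=1$. The divergence between the two distributions of $(y_i^*,\mathbf x_i)$ is at most $C\varepsilon^2g^{2p+d}=C\varepsilon^2/n$. Censoring and adding noise cannot increase it. For small $\varepsilon$ this gives a lower bound of order $g^p$.

*The second term.* Let $\varphi$ be the standard normal density. Integration by parts shows that the conditional density of $y_i$ is

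$$f_y(y\mid\mathbf x)=\varphi(y)-\sigma\int_z^\infty\varphi'\big(y-\sigma(t-z)\big)(1-F(t))\,dt.$$

Perturbing the structure by $H$ changes this density by

$$\Delta_H(y\mid\mathbf x)=\sigma\int_z^\infty\varphi'\big(y-\sigma(t-z)\big)H(t)\,dt.\tag{A.7}$$

Take $H(t)=\varepsilon b^s\psi(t/b)$, where $\psi$ is now smooth and supported in $(-1,1)$, with $\psi(0)=1$ and $\int\psi=0$. Since $s>1$, $F+H$ has a positive density for large $n$. Its median has absolute value of exact order $\varepsilon b^s$, and so does the change in $\mu(\mathbf x_0)$.

Put $\Omega(y)=\sup_{0\le t\le C}(|\varphi'|+|\varphi''|)(y-t)$. There are three cases in (A.7).

- If $z\ge b$, then $\Delta_H=0$.
- If $|z|<b$, which has probability $O(b)$, then $|\Delta_H|\le C\varepsilon b^{s+1}\Omega$.
- If $z\le-b$, the integral covers the whole support of $H$. Since $\int H=0$, we have $|\Delta_H|\le C\varepsilon b^{s+2}\Omega$.

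The atom of $w_i$ ensures that $f_y\ge\pi\varphi\ge c\varphi$, and $\int\Omega^2/\varphi<\infty$. The chi-squared divergence per observation is therefore at most

$$C\varepsilon^2(b^{2s+3}+b^{2s+4})\le C\varepsilon^2/n.$$

It dominates the Kullback–Leibler divergence, so a small $\varepsilon$ gives a lower bound of order $b^s$. Since $\max(g^p,b^s)\ge r_n/2$, the theorem follows. ∎

### A.4 Proof of Theorem 5

Let $k=\lceil\log n\rceil$ and $\ell=c_0/(k+1)$. Choose a smooth $\psi$ supported in $(-1/2,1/2)$ with $\psi(0)=1$, and put

$$H(t)=\varepsilon\ell^s\binom{2k}k^{-1}\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}\psi(t/\ell-j).$$

The summands have disjoint supports inside $(-c_0,c_0)$, so $\|H\|_{C^s}\le C\varepsilon\le\delta$ for small $\varepsilon$. Since $s>1$, $F+H$ has a positive density for large $n$. Because $H(0)=\varepsilon\ell^s$, its median is at least $c(\log n)^{-s}$ in absolute value.

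If $z\ge c_0$, then (A.7) vanishes. If $z\le-c_0$, its integral may be taken over $\mathbb R$. The same formula over $\mathbb R$ holds in the uncensored model for every $z$.

Now $H$ is a multiple of a finite difference of order $2k$ and step $\ell$. Moving this difference onto $\varphi'$ gives

$$\int|\Delta_H(y\mid\mathbf x)|\,dy\le C(\sigma\ell)^{2k}\int|\varphi^{(2k+1)}|\le C(\sigma\ell)^{2k}\sqrt{(2k+1)!}\le C(C/k)^k.$$

The middle inequality uses the fact that the $j$th Hermite polynomial has second moment $j!$ under $\varphi$. The final bound is $o(1/n)$ uniformly in $\mathbf x$. The total variation distance between the two samples therefore tends to 0, and the two-point bound completes the proof. ∎
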